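# Concentration Bounds of Exact Order for Generic Incremental Loops with Adversarial Branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential-supermartingale theorem of Wang et al. bounds the probability that an accumulated cost reaches $d$ by $\alpha^{X_0-K}\beta^{-d}$. We strengthen this bound by a factor of order $d^{-\gamma}$. The stronger bound needs step costs bounded above and away from zero, and an auxiliary process that stays near a polyhedral cone and meets certain size and moment conditions. It needs neither independence nor the Markov property.

We apply it to loops with a polyhedral guard, in which an adversary selects one of finitely many bounded random increments at each iteration. We assume that the loop has a linear ranking supermartingale and can move away from all faces of its guard at once. Under an explicit regularity condition, and for inputs deep enough inside the guard, the worst-case probability of more than $n$ iterations is $\Theta(\beta^{-n}n^{-\gamma})$. The exponent $\gamma$ is given by a formula. Regularity holds for almost every such loop whose branches have finitely many outcomes, more than the number of variables.

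## 1 Introduction

This paper studies the polynomial factor that exponential concentration bounds leave out. We first describe the programs and the known bounds, and then list our contributions.

***Probabilistic loops with branches.*** An incremental loop adds a random vector to its variables for as long as some linear inequalities hold. The law of that vector depends on the branch taken in the loop body. A linear certificate is checked branch by branch, so the resulting bound holds even if an adversary selects the branches. The natural benchmark for such a bound is the worst-case tail of the termination time over all adversaries.

***Previous results on concentration bounds.*** Wang, Sun, Fu, Huang, Goharshady and Chatterjee [21, Section 3] proved the following. Let $X_n$ and $C_n$ be adapted processes with $X_0$ constant, and let $T$ be an almost surely finite stopping time with $X_T\ge K$. If $\alpha,\beta>1$ and $\beta^{C_n}\mathbb E[\alpha^{X_{n+1}}\mid\mathcal F_n]\le\alpha^{X_n}$ for all $n$, then $C=\sum_{n<T}C_n$ satisfies
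$$\Pr(C\ge d)\le \alpha^{X_0-K}\beta^{-d}.\tag{1}$$
On their benchmark loops this improves the Azuma–Hoeffding bounds of [4]. Later work [22] finds the best exponential certificate with an affine exponent by convex programming. Each such certificate gives a bound that is a pure exponential in the deadline.

***Previous results on random walks.*** A loop with one branch is a random walk killed on leaving a polyhedron. For cones, Denisov and Wachtel [5] found the survival asymptotics at zero drift, and Garbit and Raschel [13] found the exponential rate for general drift. Duraj [9] obtained the polynomial correction when an exponential tilt from the interior of the dual cone removes the drift. These results use independent increments and do not apply once an adversary chooses the steps.

***Our contributions.***

1. We strengthen (1) to
$$\Pr(C\ge d)\le \alpha^{X_0-K}\beta^{-d}\min\{1,\;c(1+|Z_0|)^p\,d^{-p-r/2}\}$$
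under conditions (D1)–(D4) of Theorem 3.5. Here $Z_n\in\mathbb R^r$ is an auxiliary process confined near a cone, and $p$ is the harmonic exponent of that cone.
2. For regular adversarial loops satisfying assumptions (L1) and (L2) of Section 4, we prove an upper bound of order $\beta^{-n}n^{-p-r/2}$ for every adversary. For inputs deep enough inside the guard, we construct adversaries that match it up to a constant factor (Theorem 4.3). For these loops, (1) with the best base has the right order exactly when $r=0$.
3. We show that regularity is generic for finitely supported branches with enough outcomes (Proposition 4.4). Without regularity, the best bound of the form (1) is still correct up to a polynomial factor for deep inputs, provided all branches have nonsingular covariance (Corollary 4.7).

***Novelty.*** Several branches may make the optimal certificate tight, and they have different drifts after exponential tilting. By switching among them, the adversary moves freely along a subspace. It might also seem able to choose the variance in the other directions, which is known to change polynomial exponents [1, 14]. In a regular loop this gives no advantage: the change in covariance is a linear function of the drift, so it is recorded in the program state. The tail is therefore governed by an ordinary Brownian motion in a quotient cone.

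## 2 Preliminaries

### 2.1 Notation and Standard Inequalities

For a probability measure $Q$, we write $Q[\xi;E]$ for the expectation of $\xi\mathbf 1_E$. We put $\Delta Z_n=Z_{n+1}-Z_n$. The letter $c$ denotes a positive constant that may change between occurrences, and $a\asymp b$ means $a/c\le b\le ca$. For a function $f$ and $t>0$, let
$$\|f\|_t=\sup|f|+\sqrt t\,\operatorname{Lip}(f).$$

We use Azuma's inequality in the following form: a vector martingale with bounded increments satisfies
$$Q\big(\max_{j\le n}|Z_j-Z_0|>x\mid\mathcal F_0\big)\le ce^{-x^2/(cn)}.$$
We also use Gronwall's inequality: for nonnegative numbers, $x_k\le a+\sum_{j<k}\varepsilon_jx_j$ for all $k$ implies $x_k\le a\exp(\sum_j\varepsilon_j)$.

### 2.2 Brownian Motion in a Cone

A *cone* $\mathcal C\subseteq\mathbb R^r$ here means a nonempty intersection of finitely many open linear half-spaces. We allow $\mathcal C=\mathbb R^r$. We also allow $r=0$, where integration means evaluation at the origin.

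If $\mathcal C=\mathbb R^r$, put $u=1$ and $p=0$. Otherwise let $u$ be the positive harmonic function on $\mathcal C$ that vanishes on the boundary, extended by zero. It is unique up to a factor and homogeneous of some degree $p\ge1$. A half-line has $p=1$, and a planar wedge of angle $\phi$ has $p=\pi/\phi$. For $r\ge2$, the number $p(p+r-2)$ is the principal Dirichlet eigenvalue of the spherical section of $\mathcal C$. Set
$$\sigma=\frac{p+r}{2},\qquad \gamma=\frac p2+\sigma=p+\frac r2 .$$

Let $B$ be a standard Brownian motion. For $t>0$ define
$$\mathsf K_tf(x)=\mathbb E\big[f(x+B_t);\ x+B_s\in\mathcal C\text{ for all }0\le s\le t\big],$$
and let $\mathsf K_0$ be the identity. The operator $\mathsf K_t$ has a symmetric kernel $k_t$. We use three known facts, all trivial when $\mathcal C=\mathbb R^r$.

- **(B1)** $\mathsf K_tu=u$, and $u$ has Lipschitz constant at most $cR^{p-1}$ on the ball of radius $R$. The first statement follows from optional stopping; for the second see [6, Section 2].
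- **(B2)** $\mathsf K_t1(x)\le c\,u(x)\,t^{-p/2}$ for all $x$ and $t>0$. See [20, (0.4.1)] and [7, Lemma 22].
- **(B3)** For some $\kappa>0$, we have $k_1(x,y)/(u(x)u(y))\to\kappa e^{-|x|^2/2}$ as $y\to0$ in $\mathcal C$, uniformly for bounded $x\in\mathcal C$. See [2] and [12, Lemma 6].

**Lemma 2.1** (Proof in Appendix A). *For bounded measurable $f\ge0$ and $s,t>0$:*

1. $\operatorname{Lip}(\mathsf K_tf)\le ct^{-1/2}\sup f$ *on all of $\mathbb R^r$;*
2. $\sup|\mathsf K_{t+s}f-\mathsf K_tf|\le c\sqrt{s/t}\,\sup f$;
3. $\|\mathsf K_tf\|_t\le ct^{-\sigma}\int|y|^pf(y)\,dy$.

## 3 The General Method

After a change of measure, the loss in (1) is controlled by the probability that a martingale stays in a cone and ends near its apex. We estimate this probability by comparison with Brownian motion. The comparison is made on time blocks that grow geometrically from both ends of the run.

**Definition 3.1.** An *$A$-system* on a filtered probability space with measure $Q$ consists of adapted vectors $Z_n\in\mathbb R^r$ and adapted symmetric matrices $G_n$ such that $|\Delta Z_n|\le A$, $\|\Delta G_n\|\le A$, and
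$$Q[\Delta Z_n\mid\mathcal F_n]=0,\qquad Q[\Delta Z_n\Delta Z_n^{\top}+\Delta G_n\mid\mathcal F_n]=\mathrm{Id}.\tag{2}$$
A *block* is an integer interval $[n,n+\ell]$ with events $E_n\in\mathcal F_n$ and $E_{n+\ell}\in\mathcal F_{n+\ell}$, where $E_{n+\ell}\subseteq E_n$. We call $G$ *tame* on the block if $\|G_j\|\le A(|Z_j|+\sqrt\ell)$ for every $j$ in it. A block may satisfy the following conditions.

- **(S1)** On $E_{n+\ell}$, $G$ is tame and $\operatorname{dist}(Z_j,\mathcal C)\le A$ throughout the block.
- **(S2)** On $E_n$, the following has conditional probability at least $1-A/\ell$ given $\mathcal F_n$: $G$ is tame, and either $E_{n+\ell}$ occurs or $\operatorname{dist}(Z_j,\mathcal C^c)\le A\ell^{0.3}$ for some $j$ in the block.

Thus $G$ records how the covariance of $Z$ departs from the identity, and $E_n$ represents survival to time $n$. Fix $z_*\in\mathcal C$ with $|z_*|\le1$. In the next three results, constants depend only on $\mathcal C$, $z_*$ and $A$.

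**Lemma 3.2.** *Let $f\ge0$ be bounded and Lipschitz. On $E_n\cap\{|Z_n|\le\ell^{0.55}\}$, the difference*
$$Q[f(Z_{n+\ell});E_{n+\ell}\mid\mathcal F_n]-\mathsf K_\ell f(Z_n)$$
*is at most $c\ell^{-0.04}\|f\|_\ell$ under (S1), and at least $-c\ell^{-0.04}\|f\|_\ell$ under (S2).*

*Proof.* We may take $n=0$, $\|f\|_\ell\le1$ and $\ell$ large. We work conditionally on $\mathcal F_0$. Choose $e$ such that $\mathcal C$ contains the unit ball around $e$. For $h\in\{0,\ell^{0.46}\}$ put
$$\delta=\ell^{0.4},\qquad t_j=\ell+\ell^{0.9}-j,\qquad z_j=Z_j+he,\qquad \varphi(t,z)=\mathsf K_tf(z).$$
Let $\varrho$ be the first $j\le\ell$ with $\operatorname{dist}(z_j,\mathcal C^c)<\delta$ or $\|G_j\|>3A\ell^{0.55}$. Put $\varrho=\ell$ if there is none.

The function $\varphi$ takes values in $[0,1]$ and solves $\partial_t\varphi=\frac12\operatorname{tr}D^2\varphi$ in $\mathcal C$. Interior estimates for the heat equation give $|\partial_t^aD^b\varphi|\le c\delta^{-2a-b}$ for $2a+b\le4$, whenever $t\ge\delta^2$ and $\operatorname{dist}(z,\mathcal C^c)\ge\delta/2$.

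Suppose $\varrho>0$, and for $j\le\varrho$ set
$$\Phi_j=\varphi(t_j,z_j)+\tfrac12\langle G_j,D^2\varphi(t_j,z_j)\rangle .$$
For $j<\varrho$, Taylor expansion at $(t_j,z_j)$ gives
$$\begin{aligned}\Delta\Phi_j={}&-\partial_t\varphi+\langle\nabla\varphi,\Delta Z_j\rangle+\tfrac12\langle\Delta Z_j\Delta Z_j^\top+\Delta G_j,D^2\varphi\rangle\\&+\tfrac12\langle G_j,D^3\varphi[\Delta Z_j]\rangle+O(\delta^{-3}+\ell^{0.55}\delta^{-4}).\end{aligned}$$
By (2) and the heat equation, the sum of the explicit terms has conditional mean zero. The remainders add up to $O(\ell^{-0.05})$. Also $\Phi_j-\varphi(t_j,z_j)=O(\ell^{-0.25})$ for $j\le\varrho$. With Lemma 2.1(1,2), this yields
$$Q[\varphi(t_\varrho,z_\varrho)]=\varphi(t_0,z_0)+O(\ell^{-0.05})=\mathsf K_\ell f(Z_0)+O(\ell^{-0.04}).\tag{3}$$
The same holds when $\varrho=0$.

Outside an event of probability $c/\ell$, we have $\max_j|Z_j|\le2\ell^{0.55}$. Tameness then implies $\max_j\|G_j\|\le3A\ell^{0.55}$. Since $f,\varphi\in[0,1]$, we may ignore this exceptional event and the one in (S2).

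Under (S1), take $h=\ell^{0.46}$. On $E_\ell$, every $z_j$ has distance at least $h-A$ from $\mathcal C^c$, so $\varrho=\ell$. Brownian motion travels that far in time $\ell^{0.9}$ with probability at most $c\exp(-\ell^{0.02}/c)$. Hence $\varphi(t_\ell,z_\ell)\ge f(Z_\ell)-c\ell^{-0.04}$ on $E_\ell$. As $\varphi\ge0$, the upper bound follows from (3).

Under (S2), take $h=0$. If $\operatorname{dist}(z_\varrho,\mathcal C^c)<\delta$, then $\varphi(t_\varrho,z_\varrho)\le c\ell^{-0.05}$ by Lemma 2.1(1). Otherwise $\varrho=\ell$, and all the distances are at least $\delta>A\ell^{0.3}$. In that case $E_\ell$ occurs, and $\varphi(t_\ell,z_\ell)\le f(Z_\ell)+c\ell^{-0.05}$. The lower bound follows from (3). ∎

For integers $n\ge m\ge1$, let $L$ be the largest integer with $2^{1-L}n\ge m$. The *$m$-grid* of $[0,n]$ consists of $t_0=0$ and $t_k=\lfloor2^{k-L}n\rfloor$ for $1\le k\le L$. Then $m\le t_1<2m$, and $t_{k+1}\in\{2t_k,2t_k+1\}$ for $1\le k<L$. The block lengths $\ell_k=t_k-t_{k-1}$ satisfy $\max(m,t_k/2)\le\ell_k\le t_k$. Moreover $\sum_{k\ge1}t_k^{-0.03}\le cm^{-0.03}$.

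**Proposition 3.3** (The start of a run). *Let $Z_0$ be constant with $|Z_0|\le\sqrt m$, and let $Q(E_0)=1$. If all blocks of the $m$-grid of $[0,n]$ satisfy (S1), then*
$$Q(E_n)\le c(m/n)^{p/2}.$$
*Suppose that they also satisfy (S2), that $Z_0=\sqrt m\,z_*$, and that $m\ge c$. Then*
$$Q\big(E_n\cap\{Z_n\in\sqrt n\,\mathcal D\}\big)\ge c^{-1}(m/n)^{p/2}$$
*for a compact set $\mathcal D\subset\mathcal C$ that depends only on $\mathcal C$, $z_*$ and $A$.*

*Proof.* Put $\xi_0=m^{p/2}$, put $\xi_k=t_k^{p/2}Q(E_{t_k})$ for $k\ge1$, and put $\omega_k=Q[u(Z_{t_k});E_{t_k}]$. By Azuma's inequality, the restriction $|Z_{t_{k-1}}|\le\ell_k^{0.55}$ fails with probability decaying faster than every power of $t_k$. Lemma 3.2 with $f=1$, together with (B2), therefore gives
$$\xi_k\le c\,\omega_{k-1}+ct_k^{-0.03}(\xi_{k-1}+1).\tag{4}$$

Next let $f$ be $u$ multiplied by a radial cutoff that falls linearly from one to zero between the radii $\sqrt{t_k}\ln(2t_k)$ and $2\sqrt{t_k}\ln(2t_k)$. By (B1), $\|f\|_{\ell_k}\le ct_k^{p/2}\ln^p(2t_k)$. Both $Z_{t_k}$ and $Z_{t_{k-1}}+B_{\ell_k}$ have Gaussian tails on the scale $\sqrt{t_k}$. So the cutoff changes the relevant expectations by $O(1/t_k)$. Since $\mathsf K_{\ell_k}u=u$, Lemma 3.2 gives
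$$\omega_k-\omega_{k-1}\le ct_k^{-0.03}(\xi_{k-1}+1).\tag{5}$$
Under (S2), the same bound holds for $\omega_{k-1}-\omega_k$.

Summing (5) and inserting the result in (4), we get
$$\xi_k+1\le cm^{p/2}+c\sum_{j=1}^kt_j^{-0.03}(\xi_{j-1}+1).$$
Gronwall's inequality gives $\xi_k\le cm^{p/2}$, which is the first claim.

For the second claim, the reverse form of (5) gives
$$\omega_L\ge m^{p/2}\big(u(z_*)-cm^{-0.03}\big)\ge \tfrac12m^{p/2}u(z_*).$$
Write $Z_n$ as $Z_0$ plus its block increments. Minkowski's and Azuma's inequalities give
$$Q[|Z_n|^{p+1};E_n]^{\frac1{p+1}}\le c\sum_{k=1}^L\sqrt{t_k}\,(m/t_k)^{\frac{p}{2(p+1)}}\le c\sqrt n\,(m/n)^{\frac p{2(p+1)}}.$$
Hence the region $|Z_n|>M\sqrt n$ contributes at most $cm^{p/2}/M$ to $\omega_L$. The region $u(Z_n)<\varepsilon n^{p/2}$ contributes at most $c\varepsilon m^{p/2}$. Take $\mathcal D=\{z:|z|\le M,\ u(z)\ge\varepsilon\}$ with $M$ large and $\varepsilon$ small. The claim follows because $u\le cn^{p/2}$ on $\sqrt n\,\mathcal D$. ∎

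**Proposition 3.4** (The end of a run). *Let $N\ge n\ge m$, and let $(t_k)$ be the $m$-grid of $[0,n]$. Let $0\le F(z)\le e^{-|z|/\sqrt m}$ and $\|F\|_m\le2$. Put $V=Q[F(Z_N);E_N\mid\mathcal F_{N-n}]$. The following hold on $E_{N-n}$.*

1. *If all blocks $[N-t_k,N-t_{k-1}]$ satisfy (S1), then $V\le c(m/n)^\sigma$.*
2. *If they all satisfy (S2), then $V\ge\mathsf K_nF(Z_{N-n})-cm^{-0.03}(m/n)^\sigma$.*

*Proof.* Let $V_k=Q[F(Z_N);E_N\mid\mathcal F_{N-t_k}]$, which vanishes outside $E_{N-t_k}$. Let $f_k=\mathsf K_{t_k}F$. For $k\ge1$ we have $F(z)\le e^{-|z|/\sqrt{t_k}}$. Gaussian tails then give, with $z=Z_{N-t_k}$,
$$V_k\le ce^{-|z|/\sqrt{t_k}},\qquad f_k(z)\le ce^{-|z|/\sqrt{t_k}}.\tag{6}$$
Put $e_k(z)=\min\{1,t_k^{\sigma+1}e^{-|z|/\sqrt{t_k}}\}$ and $g_0=0$. For a large constant $c_0$, define recursively
$$x_k=1+(t_k/m)^\sigma\big(\|f_{k-1}\|_{t_k}+\|g_{k-1}\|_{t_k}\big),$$
$$\varepsilon_k=c_0t_k^{-0.04}(m/t_k)^\sigma x_k,\qquad g_k=\mathsf K_{\ell_k}g_{k-1}+\varepsilon_ke_k .$$

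We claim that on $E_{N-t_k}$ we have $V_k\le(f_k+g_k)(z)$ in case 1, and $V_k\ge(f_k-g_k)(z)$ in case 2. This is clear for $k=0$. For the induction step, consider the excess
$$V_k-f_k(z)-\mathsf K_{\ell_k}g_{k-1}(z)\ \text{ in case 1},\qquad f_k(z)-\mathsf K_{\ell_k}g_{k-1}(z)-V_k\ \text{ in case 2}.$$

- If $|z|\le\ell_k^{0.55}$, the excess is at most $\varepsilon_k$. This is Lemma 3.2 applied to $f_{k-1}+g_{k-1}$ in case 1, and to $(f_{k-1}-g_{k-1})_+$ in case 2.
- If $|z|>\ell_k^{0.55}$, it is at most $ct_k^{-\sigma-1}\le\varepsilon_k$ by (6).
- For every $z$, it is at most $\varepsilon_kt_k^{\sigma+1}e^{-|z|/\sqrt{t_k}}$, again by (6).

So the excess is at most $\varepsilon_ke_k(z)$, and the claim follows.

It remains to bound $g_k=\sum_{j=1}^k\varepsilon_j\mathsf K_{t_k-t_j}e_j$. We have $\|e_j\|_{t_j}\le2$ and $\int|y|^pe_j(y)\,dy\le ct_j^\sigma\ln^{2\sigma}(2t_j)$. For $j<k$ we also have $t_k-t_j\ge t_k/2$. Lemma 2.1(3) therefore gives, for $k\ge1$,
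$$\|f_k\|_{t_k}\le c(m/t_k)^\sigma,\qquad \|g_k\|_{t_k}\le c(m/t_k)^\sigma\sum_{j=1}^kt_j^{-0.03}x_j .$$
Together with $\|f_0\|_{t_1}\le c$, this shows $x_k\le c+c\sum_{j<k}t_j^{-0.03}x_j$. By Gronwall's inequality, $x_k\le c$. Hence $\sup g_L\le cm^{-0.03}(m/n)^\sigma$, and both statements follow. ∎

We can now state the general theorem. Given adapted real processes $X_n,C_n$ and numbers $\alpha,\beta>1$, define
$$w_{n+1}=\beta^{C_n}\alpha^{X_{n+1}-X_n},\qquad s_n=1-\mathbb E[w_{n+1}\mid\mathcal F_n].$$
The supermartingale condition behind (1) says that the *slack* $s_n$ is nonnegative.

**Theorem 3.5.** *Let $X_n$, $C_n$, vectors $Z_n\in\mathbb R^r$ and symmetric matrices $G_n$ be adapted, with $X_0$ and $Z_0$ constant. Let $T$ be a stopping time, $\mathcal C\subseteq\mathbb R^r$ a cone, $K\in\mathbb R$, and $A\ge1$. Suppose that almost surely, for every $n$:*

- **(D1)** $s_n\ge0$.
- **(D2)** $1/A\le C_n\le A$, $\ |\Delta Z_n|\le A$ *and* $\|\Delta G_n\|\le A$.
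- **(D3)** *Both* $\mathbb E[w_{n+1}\Delta Z_n\mid\mathcal F_n]$ *and* $\mathbb E[w_{n+1}(\Delta Z_n\Delta Z_n^\top+\Delta G_n-C_n\mathrm{Id})\mid\mathcal F_n]$ *have norm at most* $As_n$.
- **(D4)** *On* $\{T\ge n\}$*, we have* $X_n\ge K+|Z_n|/A$, $\ \operatorname{dist}(Z_n,\mathcal C)\le A$ *and* $\|G_n\|\le A(1+|Z_n|)$.

*Then $C=\sum_{n<T}C_n$ satisfies, for every $d>0$,*
$$\Pr(C\ge d)\le\alpha^{X_0-K}\beta^{-d}\min\{1,\ c(1+|Z_0|)^pd^{-\gamma}\},$$
*where $c$ depends only on $\mathcal C$, $A$, $\alpha$ and $\beta$.*

*Proof.* *Step 1: change of measure.* Let $M_n=w_1\cdots w_n$ and $n_*=\lceil Ad\rceil$. Adjoin a killing time $\zeta\in\{1,\dots,n_*,\infty\}$ by setting
$$Q(d\omega,\zeta=n+1)=M_ns_n\Pr(d\omega),\qquad Q(d\omega,\zeta=\infty)=M_{n_*}\Pr(d\omega).$$
By telescoping, $Q$ is a probability measure, and $Q(E\cap\{\zeta>n\})=\mathbb E[M_n;E]$ for $E\in\mathcal F_n$ and $n\le n_*$. Enlarge the filtration so that $\zeta$ is a stopping time. On $\{\zeta>n\}$, the next step is killed with conditional probability $s_n$, and its surviving outcomes have density $w_{n+1}$.

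Let $y_n$ and $H_n$ be the two conditional expectations in (D3). We modify $Z$ and $G$ from time $\zeta$ on. On $\{\zeta=n+1\}$, set
$$\Delta Z_n=-y_n/s_n,\qquad\Delta G_n=C_n\mathrm{Id}-\Delta Z_n\Delta Z_n^\top-H_n/s_n .$$
On $\{\zeta\le n\}$, set $\Delta Z_n=0$ and $\Delta G_n=C_n\mathrm{Id}$. By (D3), the increments remain bounded. Put $R_n=\sum_{i<n}C_i$. By construction, $Z_n$ and $Z_nZ_n^\top+G_n-R_n\mathrm{Id}$ are $Q$-martingales.

*Step 2: change of time.* For real $0\le t\le d$, let $\tau_t=\min\{n:R_n\ge t\}$. Then $\tau_t\le n_*$. For integers $0\le j\le d$, put
$$\tilde Z_j=Z_{\tau_j},\qquad\tilde G_j=G_{\tau_j}-(R_{\tau_j}-j)\mathrm{Id},\qquad E_j=\{T\ge\tau_j,\ \zeta>\tau_j\}.$$
We have $\tau_{j+1}-\tau_j\le A+1$ and $0\le R_{\tau_j}-j\le A$. By optional stopping, $(\tilde Z,\tilde G)$ is an $A'$-system for some $A'$ depending only on $A$ and $r$. By (D4), we can choose $A'$ so that every block satisfies (S1).

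*Step 3: the bound.* Since $\{C\ge t\}=\{T\ge\tau_t\}$, condition (D4) gives
$$\begin{aligned}\Pr(C\ge t)&=Q[1/M_{\tau_t};\,T\ge\tau_t,\ \zeta>\tau_t]\\&\le\alpha^{X_0-K}\beta^{-t}\,Q[\alpha^{-|Z_{\tau_t}|/A};\,T\ge\tau_t,\ \zeta>\tau_t].\end{aligned}$$
Taking $t=d$ gives the bound with factor $1$. This also settles the case $d<2$.

For $d\ge2$, take $t=N=\lfloor d\rfloor$. On the last $\lceil N/2\rceil$ steps, apply Proposition 3.4 with $m=\lceil(A/\ln\alpha)^2\rceil$ and $F(z)=e^{-|z|/\sqrt m}$. On the first $\lfloor N/2\rfloor$ steps, apply Proposition 3.3 with $m=\lceil1+|Z_0|^2\rceil$. If either half is shorter than its $m$, the corresponding estimate is trivial. So the last expectation is at most $cN^{-\sigma}(1+|Z_0|)^pN^{-p/2}$. ∎

**Remark 3.6** (Comparison with [21]). For $r=0$, the theorem gives (1) for costs in $[1/A,A]$. For $r\ge1$, it gains a factor of order at least $\sqrt d$. Condition (D3) asks for exact moments only where the certificate is tight. Steps whose slack is bounded away from zero satisfy it automatically for large $A$.

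## 4 Concentration Bounds for Probabilistic Programs

We first define the loops and state the result. We then prove the upper and lower bounds, and finish with case studies.

### 4.1 Adversarial Loops and Their Exponents

We consider loops of the form
$$\textbf{while }x\in\mathcal P\textbf{ do }\ \text{choose a branch }b;\ \ \text{sample }\xi\sim\mu_b;\ \ x:=x+\xi\ \textbf{ od}.$$
The guard is $\mathcal P=\{x\in\mathbb R^D:\langle a_i,x\rangle\ge h_i\text{ for all }i\}$, with finitely many nonzero $a_i$. There are finitely many branches, and each $\mu_b$ has bounded support. No lattice or aperiodicity assumption is made.

**Example 4.1.** Let $r_1,r_2\in\{-1,1\}$ be fresh independent samples, equal to $1$ with probabilities $1/3$ and $1/9$. The test `*` below is arbitrary.

```
while x >= 0 and y >= 0 do
  if * then x := x + r1; y := y + r2
       else x := x + r2; y := y + r1 fi
od
```

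*The semantics.* A *scheduler* $\mathfrak s$ selects each branch from the history, possibly at random, before the sample is drawn. Let $x_n$ be the valuation after $n$ iterations, and let $T=\min\{n:x_n\notin\mathcal P\}$. For convenience we keep executing the body after time $T$. The quantity of interest is
$$\operatorname{Tail}_n(x)=\sup_{\mathfrak s}\Pr\nolimits_x^{\mathfrak s}(T>n).$$
Conditional statements that test the valuation at the start of an iteration define one particular scheduler. So upper bounds on $\operatorname{Tail}_n$ apply to them.

*The assumptions.* Let $\mathcal K=\{x:\langle a_i,x\rangle\ge0\text{ for all }i\}$, and let $\mathcal K^*$ be the set of nonnegative combinations of the $a_i$. Throughout this section we assume:

- **(L1)** Some convex combination of points from the supports of the $\mu_b$ lies in the interior of $\mathcal K$.
- **(L2)** Some $\theta\in\mathcal K^*$ satisfies $\int\langle\theta,\xi\rangle\,d\mu_b<0$ for all $b$. That is, a linear ranking supermartingale exists.

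*The base.* Put $L_b(\theta)=\int e^{\langle\theta,\xi\rangle}d\mu_b$, and define $\beta$ by the convex program
$$1/\beta=\min_{\theta\in\mathcal K^*}\max_bL_b(\theta).\tag{7}$$
By (L1), $\max_bL_b(\theta)\ge e^{|\theta|/c}/c$ on $\mathcal K^*$, so the minimum is attained. By (L2), $\beta>1$.

Fix a minimizer $\theta$, and call $b$ *tight* if $\beta L_b(\theta)=1$. Let $\nu_b$ be the law with density $e^{\langle\theta,\xi\rangle}/L_b(\theta)$ with respect to $\mu_b$. Write $v_b$ and $\Sigma_b$ for its mean and covariance. The first-order conditions for (7) give a probability vector $\lambda$ on the tight branches such that
$$\bar v:=\sum_b\lambda_bv_b\in\mathcal K,\qquad\langle\theta,\bar v\rangle=0.\tag{8}$$
By convexity, these conditions are also sufficient for optimality.

*The exponent.* Define
$$J=\{i:\langle a_i,\bar v\rangle=0\},\qquad H=\operatorname{span}\{a_i:i\in J\},$$
$$\mathcal K_J=\{y\in H:\langle a_i,y\rangle\ge0\text{ for all }i\in J\}.$$
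By (8), $\theta$ is a nonnegative combination of the $a_i$ with $i\in J$, so $\theta\in H$. By (L1), $\mathcal K_J$ has nonempty interior in $H$. Let $\Pi$ be the orthogonal projection onto $H$, so that $\Pi\bar v=0$. Put
$$U=\operatorname{span}\{\Pi v_b:\lambda_b>0\},\qquad\Sigma=\sum_b\lambda_b\Sigma_b.$$

**Definition 4.2.** The loop is *regular* if $\theta$ and $\lambda$ can be chosen so that:

- **(R1)** Every tight branch has $\lambda_b>0$, and $\theta$ is a combination of all the $a_i$, $i\in J$, with positive coefficients.
- **(R2)** The vectors $\Pi v_b$ with $\lambda_b>0$ are affinely independent, and $\Sigma$ is positive definite on $H$.
- **(R3)** Either $U\cap\mathcal K_J=\{0\}$, or $U$ meets the interior of $\mathcal K_J$.

Under (R2), let $r=\dim H-\dim U$. Choose a linear surjection $\Lambda:H\to\mathbb R^r$ with kernel $U$ and $(\Lambda\Pi)\Sigma(\Lambda\Pi)^\top=\mathrm{Id}$. Let $\mathcal C$ be the interior of $\Lambda(\mathcal K_J)$, and let $p$ and $\gamma=p+r/2$ be its exponents. For a regular loop,
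$$r=\dim H+1-\#\{\text{tight branches}\}.$$
In the second alternative of (R3), $\mathcal C=\mathbb R^r$ and $\gamma=r/2$.

**Theorem 4.3** (Exact order). *For every regular loop satisfying (L1) and (L2), there is a constant $c$ such that, for all $n\ge1$,*
$$\operatorname{Tail}_n(x)\le c(1+|x|)^{2\gamma}e^{\langle\theta,x\rangle}\beta^{-n}n^{-\gamma}\qquad\text{for all }x\in\mathcal P,$$
$$\operatorname{Tail}_n(x)\ge c^{-1}\beta^{-n}n^{-\gamma}\qquad\text{if }\langle a_i,x\rangle\ge h_i+c\text{ for all }i.$$

**Proposition 4.4** (Proof in Appendix B). *Fix the guard and the number of branches. For each branch, fix a finite number of outcomes, at least $D+1$. Then the outcomes and probabilities that give a non-regular loop satisfying (L1) and (L2) form a Lebesgue null set.*

From now on, constants may depend on the loop. The next lemma connects loops with Section 3.

**Lemma 4.5.** *Under (R2), there is a linear map $\Gamma$ from $H$ to symmetric $r\times r$ matrices with the following property. Put*
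$$Y_n=\Pi x_n,\qquad Z_n=\Lambda Y_n,\qquad G_n=\Gamma(Y_n).$$
*Then (2) holds at every step whose increment has conditional law $\nu_b$ for a branch with $\lambda_b>0$.*

*Proof.* We have $\sum_b\lambda_b\Pi v_b=0$. By affine independence, this is the only linear relation among these vectors, up to a factor. The matrices $\mathrm{Id}-(\Lambda\Pi)\Sigma_b(\Lambda\Pi)^\top$ satisfy the same relation. So some linear map $\Gamma$ sends each $\Pi v_b$ to the corresponding matrix. Since $\Lambda\Pi v_b=0$, both identities in (2) follow. ∎

### 4.2 The Upper Bound

Fix $x\in\mathcal P$ and a scheduler. Include the branch selected at time $n$ in $\mathcal F_n$. Take $\alpha=\exp(1)$, $C_n=1$ and $X_n=\langle\theta,x_n\rangle=\langle\theta,Y_n\rangle$. When branch $b$ is selected, $s_n=1-\beta L_b(\theta)\ge0$, so (D1) holds.

On $\{T\ge n\}$, the point $Y_n$ is within bounded distance of $\mathcal K_J$. By (R1), $\theta$ is strictly positive on $\mathcal K_J\setminus\{0\}$. Hence
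$$X_n\ge|Y_n|/c-c\qquad\text{on }\{T\ge n\}.\tag{9}$$

***Case 1: $U\cap\mathcal K_J=\{0\}$.*** Use $Z_n$ and $G_n$ from Lemma 4.5. Condition (D2) is clear. For a tight branch, the weight $w_{n+1}$ turns $\mu_b$ into $\nu_b$, and $\lambda_b>0$ by (R1). So both expectations in (D3) vanish. For the other branches, $s_n\ge1/c$, so (D3) holds for large $A$.

The case assumption gives $|y|\le c|\Lambda y|$ on $\mathcal K_J$. Thus $\|G_n\|\le c(1+|Z_n|)$ and $\operatorname{dist}(Z_n,\mathcal C)\le c$ on $\{T\ge n\}$. Together with (9), this is (D4). The constants $A$ and $K$ do not depend on $x$ or the scheduler. Theorem 3.5 now gives the bound.

***Case 2: $U$ meets the interior of $\mathcal K_J$.*** Here $G_n$ can be much larger than $Z_n$, so we argue directly. Theorem 3.5 in dimension zero gives $\operatorname{Tail}_n(x)\le ce^{\langle\theta,x\rangle}\beta^{-n}$. We may therefore assume that $n$ is large and $n\ge(1+|x|)^2$.

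Draw an independent sequence of samples for each branch in advance. Let the loop read the next unused sample of the selected branch; this does not change the law of the run. For a vector $\mathbf n=(n_b)$ of counts with sum $n$, let $x(\mathbf n)$ be $x$ plus the first $n_b$ samples of every branch $b$. For every scheduler,
$$\Pr(T>n)\le\sum_{\mathbf n}\Pr(x(\mathbf n)\in\mathcal P).$$

Let $Q$ draw the samples from the laws $\nu_b$. Put $Y(\mathbf n)=\Pi x(\mathbf n)$, and let $j(\mathbf n)$ be the total count of non-tight branches. The inequality in (9) holds at every point of $\mathcal P$, so
$$\Pr(T>n)\le ce^{\langle\theta,x\rangle}\beta^{-n}\sum_{\mathbf n}e^{-j(\mathbf n)/c}\,Q\big[e^{-2a|Y(\mathbf n)|}\big]\tag{10}$$
for a constant $a>0$. Let $\bar y(\mathbf n)=\Pi x+\sum_bn_b\Pi v_b$ be the $Q$-mean of $Y(\mathbf n)$.

Call $\mathbf n$ *balanced* if $n_b\ge\lambda_bn/2$ for all $b$. By (R1) and (R2), $\lambda$ is the only mixture of tight branches with zero projected drift. By compactness, every unbalanced $\mathbf n$ has $j(\mathbf n)+|\bar y(\mathbf n)|\ge n/c$. There are polynomially many count vectors. By Azuma's inequality, the unbalanced ones contribute at most $ce^{-n/c}$ to the sum in (10).

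For balanced $\mathbf n$, write $Y=\bar y+S_1+S_2$. Here $S_1$ and $S_2$ are independent centred sums, each using half of the samples of every branch, up to rounding. By (R2), their characteristic functions have modulus at most $e^{-n|t|^2/c}$ for $t\in H$ with $|t|\le1/c$. Esseen's inequality [10] states that
$$\sup_yQ(|S-y|\le1)\le c_\varepsilon\int_{|t|\le\varepsilon}\big|Q[e^{\mathrm i\langle t,S\rangle}]\big|\,dt$$
for a random vector $S$ and $\varepsilon>0$. Hence $\sup_yQ[e^{-a|y+S_i|}]\le cn^{-\dim H/2}$ for $i=1,2$. From $|\bar y|\le|Y|+|S_1|+|S_2|$ we get
$$e^{-2a|Y|}\le e^{-a|\bar y|/\sqrt n}\;e^{-a|Y|}\big(e^{2a|S_1|/\sqrt n}+e^{2a|S_2|/\sqrt n}\big).$$
Condition on $S_1$ in the first term and on $S_2$ in the second. Since $Q[e^{2a|S_i|/\sqrt n}]\le c$, this gives
$$Q\big[e^{-2a|Y(\mathbf n)|}\big]\le cn^{-\dim H/2}e^{-a|\bar y(\mathbf n)|/\sqrt n}.$$

Now fix the non-tight counts. By affine independence, $\mathbf n\mapsto\bar y(\mathbf n)$ is injective, with values in a translate of a fixed lattice in $U$. Summing over the tight counts therefore gives at most $cn^{(\dim U-\dim H)/2}=cn^{-r/2}$. The sum over the non-tight counts converges because of the factor $e^{-j(\mathbf n)/c}$. This proves the upper bound of Theorem 4.3. ∎

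### 4.3 A Scheduler That Attains the Bound

**Proposition 4.6.** *The lower bound of Theorem 4.3 holds under (L1), (L2) and (R2) alone.*

*Proof.* Let $N$ be the deadline. We construct a deterministic scheduler that uses only branches with $\lambda_b>0$. Let $Q$ be the law of its run when the samples are drawn from the $\nu_b$. Then
$$\Pr\nolimits_{x_0}(T>N)=e^{\langle\theta,x_0\rangle}\beta^{-N}\,Q\big[e^{-\langle\theta,Y_N\rangle};T>N\big].\tag{11}$$
By Lemma 4.5, $(Z,G)$ satisfies (2) under $Q$. Let $m$ be a large integer and $N\ge4m$. Constants $c$ do not depend on $m$ or $N$.

*Step 1: a moving target.* There is a Lipschitz map $\psi:\mathbb R^r\to H$ with
$$\psi(0)=0,\qquad\Lambda\psi(z)=z,\qquad\psi(\overline{\mathcal C})\subseteq\mathcal K_J.$$
To construct it, triangulate $\overline{\mathcal C}$ into simplicial cones, lift a generator of each ray to $\mathcal K_J$, and extend linearly on each piece. For $z$ outside $\overline{\mathcal C}$, with nearest point $z'\in\overline{\mathcal C}$, set $\psi(z)=\psi(z')+\Lambda^+(z-z')$. Here $\Lambda^+$ is a linear right inverse of $\Lambda$.

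Fix $e$ in the interior of $\mathcal K_J$, so that $\Lambda e\in\mathcal C$. Define the margin, the target and the offset by
$$\kappa_n=(m+\min(n,N-n))^{0.3},\qquad y_n=\psi(Z_n-\kappa_n\Lambda e)+\kappa_ne,\qquad W_n=Y_n-y_n.$$
Since $\Lambda y_n=Z_n$, the offset $W_n$ lies in $U$.

Choose $x_0$ such that $Z_0=\sqrt m\,z_*$, $W_0=0$, and $\langle a_i,x_0\rangle\ge h_i+m$ for $i\notin J$. The first two requirements determine $\Pi x_0$. The third is met by adding a large multiple of $\bar v$. The point $x_0$ does not depend on $N$.

*Step 2: steering.* Divide $[0,N]$ into blocks, using the $m$-grid on $[0,\lfloor N/2\rfloor]$ and the reversed $m$-grid on the rest. A block containing time $n$ has length $\ell\asymp m+\min(n,N-n)$. Cut it into *rounds* with lengths between $\ell^{1/4}$ and $3\ell^{1/4}$.

The origin lies in the interior, relative to $U$, of the convex hull of the $\Pi v_b$ with $\lambda_b>0$. Also $\langle a_i,\bar v\rangle>0$ for $i\notin J$. So there is $\varepsilon>0$ with the following property. For each $y\in U$ with $|y|\le\varepsilon$, some probability vector $\lambda'$ on the support of $\lambda$ satisfies
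$$\sum_b\lambda'_b\Pi v_b=y,\qquad\Big\langle a_i,\sum_b\lambda'_bv_b\Big\rangle\ge\varepsilon\quad(i\notin J).$$

Consider a round of length $j$ starting at time $n$. If $|W_n|\le\varepsilon j$, the scheduler takes $\lambda'$ for $y=-W_n/j$. It then plays each branch $j\lambda'_b+O(1)$ times, in a fixed order. Otherwise it plays one fixed branch from the support of $\lambda$.

Call the round *quiet* if the sum of its centred increments has norm at most $j^{2/3}$. Given the past, this fails with probability at most $c\exp(-j^{1/3}/c)$.

Suppose that $|W_n|\le\varepsilon j$ and the round is quiet. Then $Y$ changes by $-W_n+O(j^{2/3})$, $Z$ changes by $O(j^{2/3})$, and the margin changes by at most $jm^{-0.7}$. Hence
$$|W_{n+j}|\le c\,(j^{2/3}+jm^{-0.7}).$$
Consecutive rounds have comparable lengths, and $j\ge m^{1/4}$. So for large $m$, the steering condition holds again at the next round. Moreover, each $\langle a_i,x\rangle$ with $i\notin J$ gains at least $\varepsilon j/2$ over the round.

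The increments within a round are bounded. By induction, as long as all completed rounds are quiet,
$$|W_n|\le c\ell^{1/4},\qquad|Y_n|\le c(|Z_n|+\ell^{0.3}),\tag{12}$$
$$\langle a_i,x_n\rangle\ge h_i+m+\varepsilon n/2-c\ell^{1/4}>h_i\qquad(i\notin J),\tag{13}$$
where $\ell$ is the length of the current block.

*Step 3: the block conditions.* For a grid time $t$, let $E_t$ be the event that all rounds before $t$ are quiet and $Z_n-\kappa_n\Lambda e\in\mathcal C$ for all $n\le t$. For large $m$, the event $E_0$ is certain.

Condition (S1) follows from (12) and $\Lambda e\in\mathcal C$. For (S2), all rounds of a block are quiet with conditional probability at least $1-c/\ell$. In that case $G$ is tame by (12), and the event at the end of the block can fail only if $Z$ comes within $c\ell^{0.3}$ of $\mathcal C^c$. So both conditions hold with $A$ independent of $m$ and $N$.

On $E_N$ we have $y_n\in\mathcal K_J+\kappa_ne$ for all $n\le N$. For $i\in J$ and large $m$, (12) then gives
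$$\langle a_i,x_n\rangle\ge\ell^{0.3}/c-c\ell^{1/4}>h_i.$$
Together with (13), this shows $E_N\subseteq\{T>N\}$.

*Step 4: the probability.* Let $F(z)=(1-|z|/\sqrt m)_+$ and $n=\lfloor N/2\rfloor$. Let $\mathcal D$ be the set from Proposition 3.3. For $z\in\sqrt n\,\mathcal D$ and large $N/m$, (B3) and Brownian scaling give
$$\mathsf K_{N-n}F(z)\ge c^{-1}N^{-\sigma}\int F(y)u(y)\,dy\ge c^{-1}(m/N)^\sigma.$$
Fix $m$ so large that the error term in Proposition 3.4(2) is at most half of this. Propositions 3.3 and 3.4 then yield, for all large $N$,
$$Q\big(E_N\cap\{|Z_N|\le\sqrt m\}\big)\ge Q[F(Z_N);E_N]\ge c^{-1}(m/N)^\gamma.$$
On this event, $|Y_N|\le c\sqrt m$ by (12). Now (11) gives the required bound at $x_0$ for large $N$. It extends to all $N$, because $\operatorname{Tail}_N(x_0)$ is nonincreasing in $N$.

Finally, suppose that $\langle a_i,x\rangle\ge\langle a_i,x_0\rangle$ for all $i$. A scheduler started at $x$ can imitate the run from $x_0$, and it survives at least as long. ∎

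This completes the proof of Theorem 4.3.

**Corollary 4.7.** *Assume (L1) and (L2), and suppose that every $\mu_b$ has nonsingular covariance. The loop need not be regular. There is a constant $c$ such that*
$$c^{-1}\beta^{-n}n^{-c}\le\operatorname{Tail}_n(x)\le ce^{\langle\theta,x\rangle}\beta^{-n}$$
*for all $n\ge1$ and all $x$ with $\langle a_i,x\rangle\ge h_i+c$ for every $i$.*

*Proof.* The function $\langle\theta,\cdot\rangle$ is bounded below on $\mathcal P$, and increments are bounded. So the upper bound is Theorem 3.5 in dimension zero.

For the lower bound, select the branches independently with law $\lambda$. This gives a loop with the single branch $\sum_b\lambda_b\mu_b$. Its tilted law has mean $\bar v\in\mathcal K$ and nonsingular covariance. So $\bar v$ is interior to the convex hull of its support, and (L1) holds. Jensen's inequality gives (L2), and (8) shows that the base is again $\beta$. Condition (R2) is immediate for one branch. Now apply Proposition 4.6. ∎

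### 4.4 Case Studies

In each example, the guard requires all variables to be nonnegative. We take $\theta=(\ln2,\dots,\ln2)$ and $\lambda$ uniform. Then $\bar v=0$, so (8) holds. All samples are independent.

***(a) Example 4.1.*** Both branches have $L_b(\theta)=2/3$, and the tilted drifts are $\pm(1/3,-1/3)$. The cone $\mathcal C$ is a half-line, so $\gamma=3/2$.

***(b) The same loop with a fair coin as the test.*** There is now one branch, and the tilted coordinates have correlation $-1/9$. So $\mathcal C$ is a wedge of angle $\arccos(1/9)$.

***(c) Steering along the diagonal.*** Each of $D$ variables receives its own sample from $\{-1,0,1\}$. The probabilities are $(16,2,5)/23$ in the first branch and $(8,14,1)/23$ in the second. Both branches have $L_b(\theta)=(20/23)^D$, and the tilted drifts are $\pm(1,\dots,1)/10$. So $\mathcal C=\mathbb R^{D-1}$.

***(d) A two-dimensional quotient.*** Let $r_1,r_2,r_3\in\{-1,1\}$ equal $1$ with probabilities $1/9$, $1/33$ and $1/5$. The two branches add $(r_1,r_2,r_1+r_2+r_3)$ and $(r_2,r_1,r_1+r_2+r_3)$ to $(x,y,z)$. Both have $L_b(\theta)=32/165$, and the tilted drifts are $\pm(1/3,-1/3,0)$. The tilted increments of $x+y$ and $z$ have correlation $4/5$. So $\mathcal C$ is a wedge of angle $\arccos(-4/5)$.

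| Loop | Best purely exponential bound | Further factor $n^{-\gamma}$ in the exact order |
|---|---|---|
| (a) | $(2/3)^n$ | $\gamma=3/2$ |
| (b) | $(2/3)^n$ | $\gamma=1+\pi/\arccos(1/9)\approx3.15$ |
| (c) | $(20/23)^{Dn}$ | $\gamma=(D-1)/2$ |
| (d) | $(32/165)^n$ | $\gamma=1+\pi/\arccos(-4/5)\approx2.26$ |

**Remark 4.8.** Rows (a) and (b) show that the worst case cannot be found by replacing the adversary with its optimal mixture of branches. Doing so gives the right base but the wrong power of $n$. Row (c) with $D=1$ shows that (1) can be tight up to a constant. So some additional hypothesis is necessary in Theorem 3.5.

## 5 Related Works

***Previous results on probabilistic programs.*** Besides the exponential bounds of [4, 21, 22], there are polynomial tail bounds from higher moments [16] and geometric bounds for discrete programs with loops [23]. Generating functions give exact asymptotics for certain classes of probabilistic programs [3]. The recurrence part of [21] was developed further in [19]; we do not treat recurrences.

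***Comparison with results on random walks.*** With one branch and all constraints active, our formula reduces to Duraj's exponent [9], which rests on the local limit theorem of [5]. We claim no novelty for that exponent. Markov chains in cones are studied in [8], and quadrant walks with drift along the boundary in [18]. These works give asymptotic equivalents for uncontrolled processes. Our bounds hold up to constant factors, uniformly over schedulers.

***Comparison with results on martingales.*** Lee, Peres and Smart [17] prove a small-ball bound of order $n^{-1/2}$ for Hilbert-space martingales with bounded increments and constant conditional variance. Freely chosen variances can give slower decay [1, 14]. Propositions 3.3 and 3.4 allow variable covariance, provided that a tame process $G$ compensates for it. They also capture the effects of the dimension and the cone.

***Sources of the techniques.*** The change of measure in Theorem 3.5 is a finite-horizon form of Föllmer's construction [11]. Lemma 3.2 combines Lindeberg's method with the standard perturbed test function. Comparison with Brownian motion in shifted cones appears in [5, 20]. Dividing out the directions in which a controller moves reversibly is the workload reduction of Harrison and Van Mieghem [15]. Drawing one sample sequence per branch is a standard device in the study of bandit problems.

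## 6 Conclusion and Future Work

Under the conditions of Theorem 3.5, the exponential-supermartingale bound gains a polynomial factor. For regular adversarial loops satisfying (L1) and (L2), we determined the worst-case tail up to a constant factor, for all inputs deep enough inside the guard.

Several questions remain. We have not determined the exponent for non-regular loops, where the adversary may have real control over the variance. Our constants are not explicit, which matters for numerical bounds at small deadlines. Finally, a program with fixed conditional tests can have a smaller tail than the worst scheduler, and for such a program we give only the upper bound.

## Appendix A. Proof of Lemma 2.1

(1) Compare the paths $x+B_s$ and $x+B_s+(1-s/t)(y-x)$ on $[0,t]$. They have the same endpoint and stay within $|x-y|$ of each other. By the Cameron–Martin formula and Pinsker's inequality, the law of the second path is within $|x-y|/\sqrt t$, in total variation, of Brownian motion started at $y$.

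Suppose that exactly one of the two paths stays in $\mathcal C$. Then $|\min_{s\le t}\langle a,x+B_s\rangle|\le|x-y|$ for one of the finitely many unit normals $a$ that define $\mathcal C$. By the reflection principle, this minimum has density at most $c/\sqrt t$. So the event has probability at most $c|x-y|/\sqrt t$, and (1) follows.

(2) The function $g=\mathsf K_tf$ is Lipschitz and vanishes outside $\mathcal C$. If $\tau$ is the exit time of $x+B$ from $\mathcal C$, then $\mathsf K_sg(x)=\mathbb E\,g(x+B_{s\wedge\tau})$. Hence $|\mathsf K_sg-g|\le\sqrt{rs}\operatorname{Lip}(g)$, and we apply (1).

(3) The semigroup property, symmetry and (B2) give
$$k_t(x,y)\le ct^{-r/2}\,\mathsf K_{t/2}1(y)\le ct^{-\sigma}|y|^p.$$
This bounds $\sup\mathsf K_tf$. For the Lipschitz constant, apply (1) to $\mathsf K_{t/2}(\mathsf K_{t/2}f)$. ∎

## Appendix B. Proof of Proposition 4.4

Let $\omega$ denote the outcomes and probabilities. After discarding a null set, all probabilities are positive and the outcomes of each branch affinely span $\mathbb R^D$. Then every $\Sigma_b$ is positive definite.

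There are finitely many possibilities for $J$ and for the set of tight branches, so we fix both. Let $t$ be the number of tight branches and $h=\dim H$. Since $\beta>1$, we have $\theta\in H\setminus\{0\}$. For arbitrary $\theta\in H\setminus\{0\}$, consider the smooth map
$$\Psi(\theta,\omega)=\big(\theta,\ (\Pi v_b,\ln L_b(\theta))_b\big),$$
where $b$ ranges over the fixed set of $t$ branches.

*The map $\Psi$ is a submersion.* Fix $\theta$, and parametrize a branch by its outcomes $\xi_j$ and their tilted probabilities $q_j$. Then
$$v_b=\sum_jq_j\xi_j,\qquad1/L_b(\theta)=\sum_jq_je^{-\langle\theta,\xi_j\rangle}.$$
Translating all outcomes changes $v_b$ arbitrarily. Next choose two outcomes with $\langle\theta,\xi_1\rangle\ne\langle\theta,\xi_2\rangle$, and move them with velocities $\theta/q_1$ and $-\theta/q_2$. This fixes $v_b$ and changes $L_b(\theta)$ at a nonzero rate. Different branches have separate parameters, so $\Psi$ is a submersion.

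*Non-regular data have codimension greater than $h$.* Tightness imposes $t-1$ independent equations on the numbers $\ln L_b(\theta)$. By (8) and Carathéodory's theorem, the origin is a positive convex combination of some $t'\le t$ affinely independent vectors $\Pi v_b$. Any $t'-1$ of these are linearly independent, and the last lies in their span. This condition has codimension $h-t'+1$. The two conditions involve different coordinates, so together they have codimension $h+t-t'$.

If $t'<t$, this exceeds $h$. If $t'=t$, then $\lambda$ is unique and positive on all tight branches, and (R2) holds. Regularity can then fail in only two ways.

- The vector $\theta$ lies on the boundary, in $H$, of the set of nonnegative combinations of the $a_i$, $i\in J$. This adds one to the codimension.
- The subspace $U$ meets $\mathcal K_J\setminus\{0\}$ but not the interior of $\mathcal K_J$. Such subspaces form a semialgebraic subset of the Grassmannian. It has empty interior, because an arbitrarily small rotation makes $U$ meet the interior of $\mathcal K_J$. The map from a basis to its span is a submersion, so this also adds at least one to the codimension.

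So for a non-regular loop, $\Psi(\theta,\omega)$ lies in a semialgebraic set of codimension greater than $h$. Since $\theta$ ranges over $h$ dimensions, the preimage of that set is a finite union of submanifolds of dimension smaller than that of the parameter space. Its projection to the parameter space is null. ∎

## References

1. S. N. Armstrong and O. Zeitouni. Local asymptotics for controlled martingales. *Ann. Appl. Probab.*, 2016.
2. R. Bañuelos and R. G. Smits. Brownian motion in cones. *Probab. Theory Related Fields*, 1997.
3. M. Boreale, L. Collodi and A. Pompa Di Gregorio. On the algebraic analysis of runtime distribution of probabilistic programs. arXiv:2607.01856.
4. K. Chatterjee, H. Fu, P. Novotný and R. Hasheminezhad. Algorithmic analysis of qualitative and quantitative termination problems for affine probabilistic programs. *ACM TOPLAS*, 2018.
5. D. Denisov and V. Wachtel. Random walks in cones. *Ann. Probab.*, 2015.
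6. D. Denisov and V. Wachtel. Alternative constructions of a harmonic function for a random walk in a cone. *Electron. J. Probab.*, 2019.
7. D. Denisov and V. Wachtel. Random walks in cones revisited. arXiv:2112.10244.
8. D. Denisov and K. Zhang. Markov chains in the domain of attraction of Brownian motion in cones. *J. Theoret. Probab.*
9. J. Duraj. Random walks in cones: the case of nonzero drift. *Stochastic Process. Appl.*, 2014.
10. C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete*, 1966.
11. H. Föllmer. The exit measure of a supermartingale. *Z. Wahrsch. Verw. Gebiete*, 1972.
12. R. Garbit and K. Raschel. On the exit time from a cone for Brownian motion with drift. *Electron. J. Probab.*, 2014. arXiv:1311.1459.
13. R. Garbit and K. Raschel. On the exit time from a cone for random walks with drift. *Rev. Mat. Iberoam.*, 2016.
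14. O. Gurel-Gurevich, Y. Peres and O. Zeitouni. Localization for controlled random walks and martingales. *Electron. Commun. Probab.*, 2014.
15. J. M. Harrison and J. A. Van Mieghem. Dynamic control of Brownian networks: state space collapse and equivalent workload formulations. *Ann. Appl. Probab.*, 1997.
16. S. Kura, N. Urabe and I. Hasuo. Tail probabilities for randomized program runtimes via martingales for higher moments. *TACAS*, 2019.
17. J. R. Lee, Y. Peres and C. K. Smart. A Gaussian upper bound for martingale small-ball probabilities. *Ann. Probab.*, 2016.
18. T. A. Nguyen and V. Wachtel. Random walks with drift in the positive quadrant. arXiv:2602.07538.
19. Y. Sun, H. Fu, K. Chatterjee and A. K. Goharshady. Automated tail bound analysis for probabilistic recurrence relations. *CAV*, 2023.
20. N. Th. Varopoulos. Potential theory in conical domains. *Math. Proc. Cambridge Philos. Soc.*, 1999.
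21. J. Wang, Y. Sun, H. Fu, M. Huang, A. K. Goharshady and K. Chatterjee. Concentration-bound analysis for probabilistic programs and probabilistic recurrence relations. arXiv:2008.00425.
22. J. Wang, Y. Sun, H. Fu, K. Chatterjee and A. K. Goharshady. Quantitative analysis of assertion violations in probabilistic programs. *PLDI*, 2021.
23. F. Zaiser, A. S. Murawski and C.-H. L. Ong. Guaranteed bounds on posterior distributions of discrete probabilistic programs with loops. arXiv:2411.10393.
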